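\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,stmaryrd}
\usepackage{algorithm,algpseudocode}
\usepackage[hmargin=2cm,vmargin=2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\def\Rmax{\mathbb{R}_{\max}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\F{\mathcal{F}}
\newcommand{\tr}[1]{\llbracket #1\rrbracket}

\title{Max-plus Inverse Problems in Polynomial Time: \\ near-optimal identification of every max-plus linear system with Gaussian noise from a single orbit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial time algorithm that identifies a max-plus linear dynamical system with Gaussian noise from one orbit, with minimax optimal error up to logarithmic factors. It needs no irreducibility, mixing or separation assumption and no bound on the entries of the matrix. With high probability it sets every $-\infty$ entry correctly and finds every finite entry that the orbit uses often enough. We also treat max-plus $2$-norm regression with Gaussian noise and an arbitrary matrix. With $n$ equations and $k$ finite coefficients we attain squared error of order $\sqrt{nk}$, up to logarithms, in polynomial time. Under the planted clique conjecture this exponent is optimal, so identification is strictly easier than general regression.
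\end{abstract}

\section{Introduction}

We work over $\Rmax=\R\cup\{-\infty\}$, with the operations $a\oplus b=\max\{a,b\}$ and $a\otimes b=a+b$. A matrix $A\in\Rmax^{n\times d}$ acts on vectors by
\[
(A\otimes\bm{x})_t=\max_{j=1}^d\,(a_{tj}+x_j).
\]
Maps of this form describe synchronization in transport, manufacturing and computing networks \cite{butk,heid}. Hook \cite{hook17,hook} introduced max-plus $2$-norm regression, which asks for the minimum of the residual $R(\bm{x})=\|A\otimes\bm{x}-\bm{y}\|_2^2/2$. It is the maximum likelihood approach to the following problem.

\begin{problem}\label{regprob}
Let $\bm{m}\in\Rmax^d$ be unknown, with $k$ finite entries, and suppose that $\bm{\mu}=A\otimes\bm{m}$ is finite. Given $A$, $\sigma$ and $\bm{y}=\bm{\mu}+\bm{\xi}$, where $\bm{\xi}\sim N(0,\sigma^2I)$, find $\hat{\bm{x}}$ with small error $\|A\otimes\hat{\bm{x}}-\bm{\mu}\|_2^2$.
\end{problem}

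\subsection{System identification}

The motivating application in \cite{hook} is the dynamical system
\begin{equation}\label{sys}
\bm{x}(t+1)=M\otimes\bm{x}(t)+\bm{\zeta}(t),
\end{equation}
where $M\in\Rmax^{d\times d}$ has a finite entry in each row, $\bm{x}(0)\in\R^d$ is fixed and the $\bm{\zeta}(t)$ are independent $N(0,\sigma^2I)$ vectors.

\begin{problem}\label{idprob}
Given $\sigma$ and one orbit $\bm{x}(0),\dots,\bm{x}(N)$, estimate $M$ and decide which of its entries are finite.
\end{problem}

\begin{example}
Consider
\[
M=\left[\begin{array}{cc}0&-\infty\\-\infty&1\end{array}\right].
\]
The difference $x(t)_2-x(t)_1$ drifts to infinity, so there is no stationary regime, even up to a common shift. The classical residuation estimate of $m_{ij}$ is $\min_t\big(x(t+1)_i-x(t)_j\big)$. It gives $m_{12}$ a finite value, and it gives $m_{11}$ a value close to $-\sigma\sqrt{2\log N}$, which gets worse with more data.
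\end{example}

Hook split the likelihood of \eqref{sys} into $d$ regression problems, proved that recognizing a local minimum of $R$ is NP-hard, and gave an exponential time exact method and a Newton heuristic. He observed in experiments that the accuracy of an estimated entry is governed by its \emph{evidence}
\begin{equation}\label{evid}
s_{ij}=\big|\{0\le t<N~:~(M\otimes\bm{x}(t))_i=m_{ij}+x(t)_j\}\big|,
\end{equation}
and he proposed a penalty to push entries without evidence to $-\infty$. He left open the construction of efficient algorithms with performance guarantees.

Other identification methods rely on non-convex optimization \cite{deschutter,farahani}, and approximate solutions of max-plus equations are studied further in \cite{kordonis,tsilivis}. Statistical results for max-linear Bayesian networks concern independent samples on an acyclic graph \cite{adams,buck}. Max-affine regression \cite{ghosh}, where the slopes are also unknown, has recently been solved in polynomial time by Zhou \cite{zhou}. That result needs independent standard Gaussian covariates, and the exponent in its sample size grows with a bound on the coefficients. For general piecewise affine systems, Block, Simchowitz and Tedrake \cite{block} obtain prediction guarantees using an optimization oracle. We know of no earlier finite sample guarantee for Problem~\ref{idprob} at a cost polynomial in both $N$ and $d$.

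\subsection{This paper's contribution}

Our main result, Theorem~\ref{main}, solves Problem~\ref{idprob} for every $M$ and every $\bm{x}(0)$. Let $k(M)$ be the number of finite entries of $M$ and let $\tilde O$ hide powers of $\log(Nd)$. In $\tilde O(N^3d^2)$ operations we compute a matrix $\hat M$ which, with high probability, has no spurious finite entries and satisfies
\[
\sum_{i,j\,:\,m_{ij}>-\infty}s_{ij}\min\{(\hat m_{ij}-m_{ij})^2,\sigma^2\}=\tilde O\big(\sigma^2k(M)\big).
\]
An observer who was told where every maximum was attained would estimate $m_{ij}$ with variance $\sigma^2/s_{ij}$, and so would obtain the same bound without the logarithms. A completion of $\hat M$ has total squared one-step error $\tilde O(\sigma^2k(M))$ along the orbit, which is minimax optimal up to logarithms. Its log likelihood is within $\tilde O(d^2)$ of the global maximum.

For Problem~\ref{regprob}, exact minimization of $R$ has error $\tilde O(\sigma^2d)$. We attain $\tilde O(\sigma^2\sqrt{nk})$ in polynomial time for every $A$, and we show that the exponent cannot be improved if planted clique problems are hard. Under these conjectures, the rate for \eqref{sys} therefore cannot come from a guarantee that holds for all regression matrices. It comes from the fact that the noise in \eqref{sys} also perturbs the regression matrix.

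Both algorithms rest on one multiplicative update, in the spirit of Littlestone's Winnow \cite{winnow}. Its sampling rule was suggested by the stationary distributions used for internal regret \cite{blum}. Treating process noise as smoothing follows \cite{block}, and testing a candidate through the spread of selected responses is related to \cite{gaitonde}. A quadratic computational gap of a similar kind is known for noisy halfspaces \cite{ddkwz}.

In Section~2 we analyze the update and prove both bounds for Problem~\ref{regprob}. In Section~3 we solve Problem~\ref{idprob} and prove the minimax lower bound. Section~4 discusses what remains open.

\section{Max-plus regression}

\subsection{Preliminaries}\label{prelim}

For a problem with $n\ge2$ rows and $d$ columns, and a failure probability $\delta\in(0,1/2)$, set
\[
L=10\log(10nd/\delta),\quad K=\sqrt{2L},\quad \epsilon=1/n,\quad Q=3Kn^2d,\quad \gamma=\frac{1}{8(K+1)}.
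\]
The letter $C$ denotes absolute constants, which may change from line to line. Note that $\gamma^{-2}\le CL$. We write $u^{\pm}=\max\{\pm u,0\}$ and
\[
\tr{u}=\min\{|u|,1\},\qquad \tr{\pm\infty}=1.
\]
Costs count arithmetic operations, elementary function evaluations and random draws. Unless $\sigma$ is displayed, the data have been scaled so that $\sigma=1$.

Each of our upper bound proofs discards at most $K(10nd)^5$ events of probability at most $e^{-L}$. Since $K\le e^{L/2}$, their total probability is at most $\delta$. We write \emph{w.h.p.}\ for statements that hold outside these events. In particular, w.h.p.\ every noise variable has absolute value at most $K$. Note also that $(n+1)Q\le e^L$.

To cover both problems we allow the rows $\bm{a}_t$ of $A$ to be random. A \emph{sequential problem} is a sequence of at most $n$ pairs $(\bm{a}_t,y_t)$, adapted to a filtration $(\F_t)$, with
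\[
y_t=\mu_t+\xi_t,\qquad \mu_t=\bm{a}_t\otimes\bm{m}\in\R,
\]
where $\xi_t$ is a standard Gaussian independent of $\F_{t-1}$ and $\bm{a}_t$. We write $\E_t$ and $\PP_t$ for conditioning on $\F_{t-1}$. The first lemma is a standard form of Freedman's inequality \cite{freedman}.

\begin{lemma}\label{conc}
Let $X_t\in[-1,1]$ be adapted and fix $\lambda\in(0,1]$. With probability at least $1-2e^{-L}$,
\[
\Big|\sum_t(X_t-\E_tX_t)\Big|\le\lambda\sum_t\E_tX_t^2+L/\lambda .
\]
If $X_t\in[0,1]$, then with the same probability each of $\sum_tX_t$ and $\sum_t\E_tX_t$ is at most twice the other plus $4L$.
\end{lemma}
\begin{proof}
Since $e^u\le1+u+u^2$ for $|u|\le1$, the products of $\exp\big(\pm\lambda(X_t-\E_tX_t)-\lambda^2\E_tX_t^2\big)$ are supermartingales. Apply Markov's inequality. For the second part take $\lambda=1/2$.
\end{proof}

We delete any column of $A$ without a finite entry. The \emph{principal solution} \cite{butk} is then the finite vector $\bm{z}$ with $z_j=\min_t(y_t-a_{tj})$.

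\begin{lemma}\label{principal}
If $\|\bm{\xi}\|_\infty\le K$, then $\bm{z}+K\ge\bm{m}$ and $\bm{\mu}-2K\le A\otimes(\bm{z}-K)\le\bm{\mu}$.
\end{lemma}
\begin{proof}
For all $t,j$ we have $y_t-a_{tj}\ge m_j-K$ and $a_{tj}+z_j\le y_t\le\mu_t+K$.
\end{proof}

The next lemma compares the error with the residual. Suppose that there is a non-random matrix $\bar A$, with the same $-\infty$ entries as $A$, whose finite entries are w.h.p.\ within $nK$ of those of $A$. In Problem~\ref{regprob} we take $\bar A=A$. Define the non-random sets
\begin{equation}\label{grid}
V_j=\{v\in\epsilon\Z~:~|(\bar A\otimes\bm{m})_t-\bar a_{tj}-v|\le7nK\hbox{ for some }t\},\qquad |V_j|+1\le16Kn^3 .
\end{equation}

\begin{lemma}\label{lse}
W.h.p.\ every $\bm{x}$ for which $\bm{r}=A\otimes\bm{x}-\bm{\mu}$ is finite satisfies
\[
\tfrac14\|\bm{r}\|_2^2-CdL\le R(\bm{x})-R(\bm{m})\le\tfrac34\|\bm{r}\|_2^2+CdL .
\]
Hence minimizers of $R$ have error at most $CdL$, and $R(\bm{x})-\inf R\le\|\bm{r}\|_2^2+CdL$.
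\end{lemma}
\begin{proof}
We must show that $|\langle\bm{\xi},\bm{r}\rangle|\le\|\bm{r}\|_2^2/4+CdL$. If $\|\bm{r}\|_2\ge4K\sqrt n$ this follows from the Cauchy--Schwarz inequality. Otherwise replace by $-\infty$ each $x_j$ that attains the maximum in no row, and round the others down to $\epsilon\Z$. Each of the latter equals $r_t+\mu_t-a_{tj}$ for some $t$. So the result $\bm{x}'$ lies in $\prod_j(V_j\cup\{-\infty\})$, a set of size at most $e^{dL}$, and $\bm{r}'=A\otimes\bm{x}'-\bm{\mu}$ satisfies $\|\bm{r}-\bm{r}'\|_\infty\le1/n$.

For fixed $\bm{x}'$ the variables $\exp(\pm\langle\bm{\xi},\bm{r}'\rangle/4-\|\bm{r}'\|_2^2/32)$ have mean one. Therefore, with probability at least $1-2e^{-L}$, all $\bm{x}'$ satisfy $|\langle\bm{\xi},\bm{r}'\rangle|\le\|\bm{r}'\|_2^2/8+4(d+1)L$. Finally $\|\bm{r}'\|_2^2\le2\|\bm{r}\|_2^2+2$ and $|\langle\bm{\xi},\bm{r}-\bm{r}'\rangle|\le K$.
\end{proof}

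\subsection{Multiplicative update method}

A \emph{candidate} is a pair $c=(j,v)$, consisting of a column $j$ and a proposed value $v\in\epsilon\Z$ for $m_j$. Algorithm~\ref{update} keeps a list of candidates with positive weights $w_c$. At step $t$ each candidate makes a random offer, slightly below its value or else $-\infty$. The best offers form a vector $\bm{\theta}(t)$, which gives a prediction $p_t$.

\begin{algorithm}[ht]
\caption{\label{update}{\bf (Multiplicative update)} Given a sequential problem and a ceiling $\bm{u}\in(\R\cup\{+\infty\})^d$, produces vectors $\bm{\theta}(t)\in\Rmax^d$.}
\begin{algorithmic}[1]
\State start with an empty list
\For{each row $t$}
\State for each listed $c=(j,v)$ draw an independent exponential variable $\tau_c$ of rate $w_c$
\State let $c$ offer $v-\tau_c$ if $\tau_c\le1$, and $-\infty$ otherwise
\State set $\theta(t)_j$ to the largest offer in column $j$ ($-\infty$ if none), and $p_t=\bm{a}_t\otimes\bm{\theta}(t)$
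\State multiply each $w_c$ by $1+g_c/8$, with $g_c$ given by \eqref{gain}
\State add, with weight $1/Q$, each unlisted $(j,v)$ with $v\le u_j$ and $|y_t-a_{tj}-v|\le K+1$
\EndFor
\end{algorithmic}
\end{algorithm}

We include the draws of step $t$ in $\F_t$. Put $b_c=a_{tj}+v$ for $c=(j,v)$. Given $\F_{t-1}$, $\bm{a}_t$ and $y_t$, the distribution function of $p_t$ is
\[
F_t(s)=\exp\Big(-\sum_cw_c\tr{(b_c-s)^+}\Big).
\]
The \emph{gain} of $c$ is
\begin{equation}\label{gain}
g_c=\int_{b_c-1}^{b_c}\operatorname{sign}(y_t-s)F_t(s)\,ds\in[-1,1],
\end{equation}
with $g_c=0$ if $b_c=-\infty$. The list never has more than $Q$ members. Since $\log F_t$ is piecewise linear with at most $2Q$ breakpoints, all gains can be found by sorting and cumulative integration. The total cost is $O(nQ\log Q)=\tilde O(n^3d)$.

If $p_t$ is finite, then almost surely it is attained by the offer of a single candidate, which we call the \emph{winner}. Multiplying the density of one offer by the probability that no other candidate beats it, we obtain
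\begin{equation}\label{win}
\PP\big(c\hbox{ wins},~p_t\in ds~\big|~\F_{t-1},\bm{a}_t,y_t\big)=w_cF_t(s)\,ds,\qquad s\in[b_c-1,b_c].
\end{equation}
The update can therefore be read in two ways. The relative change of $w_c$ measures how much $c$ would improve the prediction. The absolute change is the expected sign of the error on the event that $c$ wins, divided by eight. These two readings give the two parts of the next theorem.

Let $r_t=p_t-\mu_t$. For a non-random function $\Delta$ from candidates to $[0,1]$, let $\Delta_t$ be its value at the winner of step $t$, or $0$ if there is no winner. For finite $m_j$ let $v_j^*=\epsilon\lfloor m_j/\epsilon\rfloor$.

\begin{theorem}\label{key}
Suppose that $\bm{u}\ge\bm{m}$. Fix $\Delta$ and $\lambda\in(0,1]$. Then w.h.p.
\begin{align}
\sum_t\E_t\tr{r_t^-}^2&\le CkL,\label{under}\\
\sum_t\E_t\big(\Delta_t\tr{r_t}\big)&\le3\lambda\sum_t\E_t\Delta_t^2+CkL/\lambda.\label{over}
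\end{align}
\end{theorem}
\begin{proof}
Let $\psi(u)=\E\operatorname{sign}(u+\xi_t)$. This function is odd and increasing, and $\frac23\tr{u}\le\psi(u)\le\tr{u}$ for $u\ge0$. From \eqref{win} we have $|\sum_cw_cg_c|\le1$ at each step. The initial weights sum to at most one, so no weight ever exceeds $n+1$.

For the first part fix $j$ with $m_j$ finite and let $c=(j,v_j^*)$. If $c$ is listed at the start of step $t$ and $b_c$ is finite, put
\[
h_{tj}=\tr{(b_c-p_t)^+},\qquad X_t=\log(1+g_c/8).
\]
Otherwise put $h_{tj}=X_t=0$. In the first case, writing $\E'$ for expectation given $\F_{t-1}$ and $\bm{a}_t$, we have
\[
\E'h_{tj}=\int_0^1F_t(b_c-u)\,du,\qquad \E'h_{tj}^2=\int_0^12uF_t(b_c-u)\,du .
\]
So $g_c^2\le(\E'h_{tj})^2\le\E'h_{tj}^2$. Since $b_c\le\mu_t$, we also have
\[
\E'g_c=\int_0^1\psi(\mu_t-b_c+u)F_t(b_c-u)\,du\ge\tfrac13\E'h_{tj}^2 .
\]
Now $X_t\ge g_c/8-g_c^2/64$ and $X_t^2\le g_c^2/16$. The sum of the $X_t$ is the logarithm of the total growth of $w_c$, so Lemma~\ref{conc}, with parameter $1/4$, gives
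\[
L\ge\log\big((n+1)Q\big)\ge\sum_tX_t\ge\Big(\frac1{24}-\frac1{64}-\frac1{64}\Big)\sum_t\E_th_{tj}^2-4L .
\]
Hence $\sum_t\E_th_{tj}^2\le480L$.

Let $j^*$ be the first column that attains $\mu_t$, and let $I_t$ indicate that $(j^*,v^*_{j^*})$ is not listed at the start of step $t$. If $|\xi_t|\le K$, this candidate is listed by the end of the step. So w.h.p.\ $\sum_tI_t\le k$, and then $\sum_t\E_tI_t\le2k+4L$. Inequality \eqref{under} now follows from
\[
\tr{r_t^-}^2\le I_t+2\epsilon^2+2\sum_{j\,:\,m_j>-\infty}h_{tj}^2 .
\]

For the second part let $Y_t=-\sum_c\Delta(c)w_cg_c$. The update at step $t$ subtracts $Y_t/8$ from the non-negative quantity $\sum_c\Delta(c)w_c$, and new candidates add at most one to it in total. Therefore $\sum_tY_t\le8$. By \eqref{win}, $Y_t$ is the expectation of $\Delta_t\operatorname{sign}(p_t-y_t)$ over the draws of step $t$. Thus $|Y_t|\le1$, $\E_tY_t=\E_t\big(\Delta_t\psi(r_t)\big)$ and $\E_tY_t^2\le\E_t\Delta_t^2$. Lemma~\ref{conc} gives
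\[
\sum_t\E_t\big(\Delta_t\psi(r_t)\big)\le8+\lambda\sum_t\E_t\Delta_t^2+L/\lambda .
\]
On the other hand $\psi(r)=\psi(|r|)-2\psi(r^-)$, so
\[
\Delta_t\psi(r_t)\ge\tfrac23\Delta_t\tr{r_t}-2\Delta_t\tr{r_t^-}\ge\tfrac23\Delta_t\tr{r_t}-\lambda\Delta_t^2-\tr{r_t^-}^2/\lambda .
\]
Combining these with \eqref{under} proves \eqref{over}.
\end{proof}

\subsection{Arbitrary matrices}

\begin{theorem}\label{slow}
There is a randomized algorithm of cost $\tilde O(n^3d)$ which, for every instance of Problem~\ref{regprob}, returns with probability at least $1-\delta$ a vector $\hat{\bm{x}}$ with
\[
\|A\otimes\hat{\bm{x}}-\bm{\mu}\|_2^2\le C\sigma^2L^{5/2}\sqrt{nk},\qquad
R(\hat{\bm{x}})-\inf R\le C\sigma^2\big(L^{5/2}\sqrt{nk}+dL\big).
\]
\end{theorem}
\begin{proof}
We first split the data by adding noise, a standard device \cite{fission}. Let $J=\lceil L\rceil+2$ and draw independent $N(0,J\sigma^2I)$ vectors $\bm{\omega}_1,\dots,\bm{\omega}_J$, with average $\bar{\bm{\omega}}$. A covariance calculation shows that the copies $\bm{y}+\bm{\omega}_l-\bar{\bm{\omega}}$ are independent $N(\bm{\mu},J\sigma^2I)$ vectors. Rescale so that $J\sigma^2=1$.

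Compute $\bm{z}$ from the first copy and condition on this copy. Run Algorithm~\ref{update} with ceiling $\bm{z}+K$ on $n$ rows drawn uniformly with replacement. Each time a row is drawn, take its target from a copy among $2,\dots,J-1$ not yet used for that row. A given row is drawn more than $\lceil L\rceil$ times with probability at most $1/\lceil L\rceil!\le e^{-L}$. So w.h.p.\ the run agrees with one that has unlimited copies, and that run is a sequential problem.

Let $D_t=\frac1n\sum_i\tr{(A\otimes\bm{\theta}(t))_i-\mu_i}$, so that $\E_tD_t=\E_t\tr{r_t}$. Suppose that $kL\le n$ and apply Theorem~\ref{key} with $\Delta=1$ and $\lambda=\sqrt{kL/n}$. Since $\tr{r_t}\le\Delta_t\tr{r_t}+\tr{r_t^-}^2$, Lemma~\ref{conc} gives $\sum_tD_t\le C\sqrt{nkL}$. This bound is trivial if $kL>n$. In either case some $t$ has $nD_t\le C\sqrt{nkL}$.

Now put $\bm{\theta}'(t)=\bm{\theta}(t)\oplus(\bm{z}-K)$. By Lemma~\ref{principal} and the ceiling, the absolute error of $\bm{\theta}'(t)$ in each row is at most $2K$ and at most that of $\bm{\theta}(t)$. So the norms $H_t=\|A\otimes\bm{\theta}'(t)-\bm{\mu}\|_2$ satisfy $\min_tH_t^2\le CK^2\sqrt{nkL}$.

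Return the vector $\bm{\theta}'(\hat t)$ with the least residual on the last copy. The noise of this copy is independent of the run, so w.h.p.\ its inner product with each $A\otimes\bm{\theta}'(t)-\bm{\mu}$ is at most $KH_t$ in absolute value. Then $H_{\hat t}^2-2KH_{\hat t}\le H_t^2+2KH_t$, and hence $H_{\hat t}\le H_t+2K$, for all $t$. Undoing the scaling gives the first bound. The second follows from Lemma~\ref{lse}.
\end{proof}

\subsection{Hardness of improving the rate}

\begin{problem}\label{pc}
Fix $\ell\ge2$ and $0<\beta<1/2$. In a hypergraph on $q$ vertices each $\ell$-subset is an edge independently with probability $1/2$. Decide whether, in addition, all $\ell$-subsets of a uniformly random set of $\lfloor q^\beta\rfloor$ vertices have been made into edges.
\end{problem}

Conjecture $\mathrm{PC}_\ell$ states that, for each $\beta<1/2$, no randomized polynomial time test has error probabilities summing to less than $1/2$ for all large $q$. The case $\ell=2$ is the planted clique conjecture \cite{bbh}, and $\ell\ge3$ is its hypergraph version \cite{luo,zhang}. In this subsection an algorithm is a randomized Turing machine that reads polynomially many bits of each real input.

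\begin{theorem}\label{hard}
Fix $\alpha,\eta\in(0,1)$. Consider polynomial time algorithms for Problem~\ref{regprob} that, for all large $n$, return with probability at least $2/3$ a vector $\hat{\bm{\mu}}\in\R^n$ with
\[
\|\hat{\bm{\mu}}-\bm{\mu}\|_2^2\le\sigma^2n^{(1+\alpha)/2-\eta}.
\]
\begin{enumerate}
\item If $\mathrm{PC}_2$ holds, no algorithm does this on all instances with $k\le n^\alpha$ and $d\le n$.
\item If $\mathrm{PC}_\ell$ holds for all $\ell$, no algorithm does this on all instances with $d\le n^\alpha$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\beta=1/2-\eta/4$, $h=1/\log q$ and $\sigma=1$. We turn a hypergraph into a \emph{block}, whose $n_0$ rows are the $\ell$-subsets $S$ of a vertex set $V$. Suppose for now that a clique is planted, and let $Z$ be its intersection with $V$. We arrange that, with probability $1-o(1)$,
\begin{equation}\label{block}
\mu_S=-h\quad\hbox{if }S\subseteq Z,\qquad \mu_S=0\quad\hbox{otherwise},
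\end{equation}
for a coefficient vector with at most $k_0\le n_0^{\min\{\alpha,\eta/2\}}$ finite entries.

For the second part let $V$ be the whole vertex set and take one column for each vertex. Put $a_{Sj}=0$ if $j\in S$ and $a_{Sj}=-\infty$ otherwise. Put $m_j=-h$ on $Z$ and $m_j=0$ elsewhere. Here $k_0=q$, which is small enough when $\ell$ is a large constant.

For the first part let $\ell=2$, let $V$ be the first half of the vertices, and take one column for each remaining vertex $j$. Put $a_{Sj}=-\infty$ if $j$ is adjacent to both members of $S$ and $a_{Sj}=0$ otherwise. Put $m_j=0$ on the first $\lceil2\log_2q\rceil$ clique vertices outside $V$ and $m_j=-\infty$ elsewhere. Add a column of zeros with coefficient $-h$, so that $k_0=\lceil2\log_2q\rceil+1$. With probability $1-o(1)$ there are enough clique vertices outside $V$ and no vertex of $V\setminus Z$ is adjacent to all the chosen ones. This gives \eqref{block}.

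In both cases we generate the targets by the method of \cite{bbh,mawu}. Let $\varphi$ be the standard Gaussian density. If $S$ is an edge, draw $y_S$ from $\varphi(y+h)$. Otherwise draw it, by rejection sampling, from the density proportional to $(2\varphi(y)-\varphi(y+h))^+$. The discarded negative part lies in $y<-(\log2)/h$ and has mass $q^{-\omega(1)}$. So the joint law of $Z$, the matrix and the targets is within total variation $o(1)$ of the \emph{ideal} law, in which the targets follow Problem~\ref{regprob} exactly.

Let $b=\lfloor(n_0^\alpha/k_0)^{1/(1-\alpha)}\rfloor$. Generate $b-1$ independent ideal blocks, insert our block at a uniformly random position, and form the block diagonal problem with $-\infty$ off the diagonal blocks. It has $n=bn_0$ rows, which is polynomial in $q$, and $bk_0\le n^\alpha\le2bk_0$. So it satisfies the stated restrictions, and the supposed algorithm has error at most
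\[
n^{(1+\alpha)/2-\eta}\le b\sqrt{2n_0k_0}\,n_0^{-\eta}\le\sqrt2\,b\,n_0^{1/2-3\eta/4}.
\]
Under the ideal law the position is independent of the assembled problem. Hence, with probability at least $2/3-o(1)$, the error on our block is at most $n_0^{1/2-\eta/2}$.

Let $\kappa=\lceil\E|Z|\rceil$. Then $|Z|=(1+o(1))\kappa$ with probability $1-o(1)$, and $\kappa^\ell$ is of order $n_0^{1/2-\eta/4}$. On these events the hypergraph $\{S:\hat\mu_S<-h/2\}$ differs from the complete hypergraph on $Z$ in at most $4h^{-2}n_0^{1/2-\eta/2}=o(\kappa^\ell)$ edges. All but $o(\kappa)$ vertices of $Z$, and only $o(\kappa)$ other vertices, have degree above $\frac12\binom{\kappa}{\ell-1}$ in it. So its $\kappa$ vertices of highest degree include $(1-o(1))\kappa$ members of $Z$.

We declare a clique if these vertices span edge density at least $3/4$ in the input. With a clique this happens with probability at least $2/3-o(1)$. Without one, Hoeffding's inequality bounds the probability that any $\kappa$ vertices are so dense by $q^\kappa\exp(-\binom{\kappa}{\ell}/8)=o(1)$. This contradicts $\mathrm{PC}_\ell$.
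\end{proof}

\section{System identification}

As in \cite{hook}, row $i$ of $M$ is the unknown $\bm{m}$ of a regression problem with
\begin{equation}\label{rowprob}
\bm{a}_t=\bm{x}(t)^\top,\qquad y_t=x(t+1)_i,\qquad t=0,\dots,N-1 .
\end{equation}
We use the parameters of Subsection~\ref{prelim} with $n=N\ge2$. Algorithm~\ref{ident} uses the winners of Algorithm~\ref{update} to guess the pattern of support, that is, the column that attains each maximum. It then fits each entry separately and removes those whose fit is too poor to be explained by the noise. The fit is measured by
\[
\rho(u)=2^{-1/2}-e^{-u^2/2},
\]
which has mean zero at a standard Gaussian.

\begin{algorithm}[ht]
\caption{\label{ident}{\bf (Identification)} Given an orbit scaled so that $\sigma=1$, returns an estimate $\hat M$ and its completion $\tilde M$. Here $C_1$ is a sufficiently large absolute constant.}
\begin{algorithmic}[1]
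\For{$i=1,\dots,d$, using the data \eqref{rowprob},}
\State run Algorithm~\ref{update} with $\bm{u}=+\infty$ on the odd $t$, and separately on the even $t\ge2$
\For{$j=1,\dots,d$}
\State let $T_j$ be the set of times at which the winner belongs to column $j$
\State let $U_j=\{v\in\epsilon\Z~:~|y_t-a_{tj}-v|\le K+1\hbox{ for some }0\le t<N\}$
\State find $\hat v_j\in U_j$ minimizing $S_j(v)=\sum_{t\in T_j}\rho(y_t-a_{tj}-v)$
\State set $\hat m_{ij}=\hat v_j$ if $|T_j|\ge C_1L^3$ and $S_j(\hat v_j)\le\gamma^2|T_j|/128$, and $\hat m_{ij}=-\infty$ otherwise
\State set $\tilde m_{ij}=\max\{\hat m_{ij},z_j-K\}$, where $\bm{z}$ is the principal solution
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{main}
Let $M\in\Rmax^{d\times d}$ have $k_i\ge1$ finite entries in row $i$ and let $\bm{x}(0)\in\R^d$. Algorithm~\ref{ident} has cost $\tilde O(N^3d^2)$. With probability at least $1-\delta$ the following hold for every $i$, where $L=10\log(10Nd/\delta)$ and $C$ is an absolute constant.
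\begin{enumerate}
\item If $\hat m_{ij}$ is finite, then $m_{ij}$ is finite and $|\hat m_{ij}-m_{ij}|<\gamma\sigma$.
\item With the evidence $s_{ij}$ defined by \eqref{evid},
\[
\sum_{j\,:\,m_{ij}>-\infty}s_{ij}\min\{(\hat m_{ij}-m_{ij})^2,\sigma^2\}\le C\sigma^2k_iL^3 .
\]
In particular, if $s_{ij}>Ck_iL^3$ then $\hat m_{ij}$ is finite and $|\hat m_{ij}-m_{ij}|\le\sigma\sqrt{Ck_iL^3/s_{ij}}$.
\item The completion satisfies
\[
\sum_{t=0}^{N-1}\big(\tilde M\otimes\bm{x}(t)-M\otimes\bm{x}(t)\big)_i^2\le C\sigma^2k_iL^4 .
\]
\item The log likelihood of $\tilde M$ is within $C(k(M)L^4+d^2L)$ of its supremum over $\Rmax^{d\times d}$.
\end{enumerate}
\end{theorem}

The algorithm is not given $k_i$. The first three bounds depend on $d$ only through $L$, so for sparse systems they are informative even when $N$ is much smaller than $d$.

For the proof we take $\sigma=1$, fix $i$ and drop it from the notation. The reason for having two runs is that $y_{t-1}$ is a coordinate of $\bm{a}_t$. Within one run, the rows before time $t$ involve only $\bm{x}(0),\dots,\bm{x}(t-1)$. For $t\ge1$ we now let $\E_t$ and $\PP_t$ condition on these vectors and on the earlier draws of the same run. Each run is then a sequential problem, and
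\begin{equation}\label{smooth}
\hbox{under $\PP_t$ the coordinates of $\bm{a}_t$ are independent Gaussians of variance one.}
\end{equation}
They are also independent of $\xi_t$ and of the draws at time $t$. We apply Lemma~\ref{conc} and Theorem~\ref{key} to each run and add the results. Sums of conditional expectations run over $1\le t<N$.

Max-plus linear maps are non-expansive in the $\infty$-norm, so w.h.p.\ $\|\bm{x}(t)-M^{\otimes t}\otimes\bm{x}(0)\|_\infty\le NK$. We can therefore take the vectors $M^{\otimes t}\otimes\bm{x}(0)$ as the rows of $\bar A$ in \eqref{grid}. Then w.h.p.\ $U_j\subseteq V_j$.

\subsection{Patterns of support}

We use \eqref{smooth} only through the following lemma.

\begin{lemma}\label{anti}
Let $g$ be a Gaussian of variance one and let $q,W\in\Rmax$. Then
\[
\PP(g>q,~|g-W|\le\gamma)\le\tfrac14\PP(g>q)+e^{-L}.
\]
\end{lemma}
\begin{proof}
We may assume that $g$ has mean zero. If $q>K$, then $\PP(g>q)\le e^{-L}$. Otherwise use the Mills ratio bound $\varphi(s)\le(s+1)\PP(g>s)$, valid for $s\ge0$. It shows that the density of $g$ on $(q,\infty)$ is at most $\varphi(q^+)\le(K+1)\PP(g>q)$. Finally $2\gamma(K+1)=1/4$.
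\end{proof}

Define $W_{tj}=\max_{l\ne j}(a_{tl}+m_l)$, which does not depend on $a_{tj}$. For $t\ge1$ define the \emph{defect} of the guessed pattern by
\[
e_t=\mu_t-a_{tj}-m_j\in[0,\infty]\quad\hbox{if }t\in T_j,
\]
and $e_t=\infty$ if there is no winner. The defect is zero exactly when the guessed column attains the true maximum. The next lemma is where the rate improves on Theorem~\ref{slow}. A candidate whose value is too high cannot keep winning with small errors, because the noise in its own column exposes it.

\begin{lemma}\label{pattern}
W.h.p.\ $\sum_{t=1}^{N-1}\tr{e_t}^2\le CkL^2$.
\end{lemma}
\begin{proof}
Take $\Delta(j,v)=\tr{(v-m_j)^+}$, which equals one when $m_j=-\infty$. Fix $t$ and a listed candidate $c=(j,v)$ with $\Delta(c)>0$. Write $\theta=\theta(t)_j$ and $\pi=\PP_t(c\hbox{ wins})$. When $c$ wins,
\[
r_t=\min\{\theta-m_j,~a_{tj}+\theta-W_{tj}\}.
\]
We bound the probability that either term is close to zero.

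By \eqref{win}, the density of $\theta$ on the event that $c$ wins is non-decreasing on $(-\infty,v]$. If $m_j$ is finite, the open interval of radius $\Delta(c)/4$ about $m_j$ is disjoint from its translate by $\Delta(c)/2$, and this translate lies below $v$. Hence
\[
\PP_t\big(c\hbox{ wins},~|\theta-m_j|<\Delta(c)/4\big)\le\pi/2 .
\]
If $m_j=-\infty$ this event is empty.

Next condition on the draws at time $t$ and on all coordinates of $\bm{a}_t$ except $a_{tj}$. Up to a null set, the event that $c$ wins is then either empty or of the form $\{a_{tj}>q\}$. So Lemma~\ref{anti} gives
\[
\PP_t\big(c\hbox{ wins},~|a_{tj}+\theta-W_{tj}|\le\gamma\big)\le\pi/4+e^{-L}.
\]
Therefore, with probability at least $\pi/4-e^{-L}$, the candidate $c$ wins and $|r_t|\ge\min\{\Delta(c)/4,\gamma\}\ge\gamma\Delta(c)$. Summing over candidates we obtain
\[
\E_t\big(\Delta_t\tr{r_t}\big)\ge\frac\gamma4\E_t\Delta_t^2-Qe^{-L}.
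\]
Inserting this into \eqref{over} with $\lambda=\gamma/24$ gives $\sum_t\E_t\Delta_t^2\le CkL/\gamma^2\le CkL^2$.

Whenever a candidate $(j,v)$ wins, we have $e_t=\theta(t)_j-m_j-r_t\le(v-m_j)^++r_t^-$. If there is no winner, then $\tr{r_t^-}=1$. In both cases $\tr{e_t}^2\le2\Delta_t^2+2\tr{r_t^-}^2$. The result follows from \eqref{under} and Lemma~\ref{conc}.
\end{proof}

\subsection{Fitting and removing entries}

Put $\mathcal{E}_j=\sum_{t\in T_j}\tr{e_t}^2$ and $S_j^0=\sum_{t\in T_j}\rho(\xi_t)$.

\begin{lemma}\label{fit}
W.h.p., for all $j$,
\begin{align}
S_j(v)-S_j^0&\ge\tfrac1{64}|T_j|\min\{|v-m_j|,\gamma\}^2-CL&&\hbox{for all }v\in U_j,\label{fita}\\
S_j(v_j^*)-S_j^0&\le8\mathcal{E}_j+CL&&\hbox{if $m_j$ is finite},\label{fitb}\\
|S_j^0|&\le\tfrac1{512}\gamma^2|T_j|+CL/\gamma^2.\label{fitc}
\end{align}
\end{lemma}
\begin{proof}
The function $\rho$ is $1$-Lipschitz and its range has length one, so $|\rho(\nu+\xi)-\rho(\xi)|\le\tr{\nu}$. For a standard Gaussian $\xi$ we have
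\[
\E\rho(\nu+\xi)=2^{-1/2}\big(1-e^{-\nu^2/4}\big)\in\big[\tr{\nu}^2/8,~\tr{\nu}^2\big].
\]
Fix $j$, and fix $v$ equal to $v_j^*$ or to a member of the non-random set $V_j$. Let
\[
\nu_t=\mu_t-a_{tj}-v=\max\{m_j-v,~W_{tj}-a_{tj}-v\},\qquad D=\sum_t\E_t\big(1_{t\in T_j}\tr{\nu_t}^2\big).
\]
The winner at time $t$ is chosen without reference to $\xi_t$. So Lemma~\ref{conc}, applied with $\lambda=1/16$ to $1_{t\in T_j}\big(\rho(\nu_t+\xi_t)-\rho(\xi_t)\big)$, gives
\begin{equation}\label{sandwich}
D/16-CL\le S_j(v)-S_j^0\le2D+CL .
\end{equation}
Let $P=\sum_t\PP_t(t\in T_j)$. By the same lemma, $|T_j|/2-CL\le P\le2|T_j|+CL$.

Given the draws and the other coordinates, the event $t\in T_j$ is again either empty or of the form $\{a_{tj}>q\}$. Also $\tr{\nu_t}\ge\min\{|v-m_j|,\gamma\}$ unless $|W_{tj}-a_{tj}-v|\le\gamma$. Lemma~\ref{anti} therefore gives $D\ge\min\{|v-m_j|,\gamma\}^2(3P/4-1)$. With \eqref{sandwich} and $U_j\subseteq V_j$ this proves \eqref{fita}.

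For $v=v_j^*$ and $t\in T_j$ we have $|\nu_t-e_t|\le\epsilon$. Lemma~\ref{conc} then gives $D\le4\mathcal{E}_j+CL$, which proves \eqref{fitb}. For \eqref{fitc}, apply Lemma~\ref{conc} to $1_{t\in T_j}\rho(\xi_t)$ with $\lambda=\gamma^2/1024$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The cost is that of $2d$ runs of Algorithm~\ref{update}, plus $\tilde O(N^3+N^2d)$ operations per row for the fits.

Call a column $j$ \emph{large} if $|T_j|\ge C_1L^3$, and \emph{accepted} if $\hat m_j$ is finite. Since $\gamma^{-4}\le CL^2$, we can choose $C_1$ so that, for large columns, the terms $CL$ and $CL/\gamma^2$ of Lemma~\ref{fit} sum to at most $\gamma^2|T_j|/512$. For large columns we then have
\begin{equation}\label{large}
S_j(\hat v_j)\ge|T_j|\Big(\frac{\min\{|\hat v_j-m_j|,\gamma\}^2}{64}-\frac{\gamma^2}{256}\Big),\qquad
S_j(v_j^*)\le8\mathcal{E}_j+\frac{\gamma^2|T_j|}{256},
\end{equation}
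the second when $m_j$ is finite. If $j$ is accepted, the first inequality gives $\min\{|\hat v_j-m_j|,\gamma\}^2\le3\gamma^2/4$. This proves the first part.

For the second part let $m_j$ be finite. Define
\[
s_j^+=\big|\{0\le t<N:a_{tj}+m_j>W_{tj}-\gamma\}\big|,\qquad
s_j^-=\big|\{1\le t<N:a_{tj}+m_j>W_{tj}+\gamma\}\big| .
\]
The evidence is at most $s_j^+$, so it suffices to prove
\begin{equation}\label{strong}
\sum_{j\,:\,m_j>-\infty}s_j^+\tr{\hat m_j-m_j}^2\le CkL^3 .
\end{equation}
We need only consider columns with $s_j^+\ge1$. For these, some $t$ has $0\le\mu_t-a_{tj}-m_j<\gamma$. Hence $v_j^*\in U_j$ and $S_j(\hat v_j)\le S_j(v_j^*)$.

If $j$ is accepted, then \eqref{fita}, \eqref{fitb} and the first part give $|T_j|(\hat m_j-m_j)^2\le C(\mathcal{E}_j+L)$. If $j$ is large but not accepted, then $S_j(v_j^*)>\gamma^2|T_j|/128$, and \eqref{large} gives $|T_j|\le C\mathcal{E}_j/\gamma^2$. Otherwise $|T_j|<C_1L^3$. In all three cases
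\begin{equation}\label{cell}
|T_j|\tr{\hat m_j-m_j}^2\le C(L\mathcal{E}_j+L^3).
\end{equation}

It remains to compare $s_j^+$ with $|T_j|$. Lemma~\ref{anti}, with $W=W_{tj}-m_j$ and $q=W-\gamma$, gives
\[
\tfrac34\PP_t(a_{tj}+m_j>W_{tj}-\gamma)\le\PP_t(a_{tj}+m_j>W_{tj}+\gamma)+e^{-L}.
\]
So w.h.p.\ $s_j^+\le C(s_j^-+L)$, by Lemma~\ref{conc}. Let $B_j$ be the number of times counted by $s_j^-$ that are not in $T_j$. Each such time has $e_t>\gamma$ and is counted for only one $j$. Lemma~\ref{pattern} therefore gives $\sum_jB_j\le CkL^3$, as well as $\sum_j\mathcal{E}_j\le CkL^2$. Since $s_j^+\le C(|T_j|+B_j+L)$, summing \eqref{cell} over the at most $k$ columns under consideration proves \eqref{strong}.

For the third part let $\tilde r_t=\bm{a}_t\otimes\tilde{\bm{m}}-\mu_t$. Suppose that $\tilde r_t>0$. By Lemma~\ref{principal} the maximum is attained by a term $a_{tj}+\hat m_j$ with $j$ accepted. Then $\tilde r_t\le\hat m_j-m_j<\gamma$, and $t$ is counted by $s_j^+$. Suppose instead that $\tilde r_t<0$, and let $j$ attain $\mu_t$. Then $t$ is counted by $s_j^+$, and $|\tilde r_t|\le\min\{m_j-\hat m_j,2K\}$ by Lemma~\ref{principal}. In both cases $\tilde r_t^2\le4K^2\tr{\hat m_j-m_j}^2$. Hence \eqref{strong} gives $\sum_t\tilde r_t^2\le CkL^4$.

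Finally, the negative log likelihood is a constant plus the sum of the residuals of the $d$ row problems. Each problem \eqref{rowprob}, taken with all $N$ rows, is sequential for the natural filtration of the orbit. So the fourth part follows from the third and Lemma~\ref{lse}.
\end{proof}

For primitive matrices every finite entry has evidence proportional to $N$, and we recover the whole matrix.

\begin{corollary}
Fix $\sigma$ and a matrix $M$ for which some power $M^{\otimes p}$ has only finite entries. Take $\delta=1/N$. For all large $N$, with probability at least $1-1/N$, the matrices $\hat M$ and $M$ have finite entries in exactly the same positions, and these entries differ by $O\big(\sqrt{(\log N)^3/N}\big)$. The bounds are uniform in $\bm{x}(0)$.
\end{corollary}
\begin{proof}
For every $\bm{x}\in\R^d$, the coordinates of $M^{\otimes p}\otimes\bm{x}$ differ from each other by at most the range of the entries of $M^{\otimes p}$. Let $m_{ij}$ be finite. Suppose that all coordinates of $\bm{\zeta}(t),\dots,\bm{\zeta}(t+p-1)$ lie in $[-1,1]$, except that $\zeta(t+p-1)_j$ exceeds a large constant depending on $M$ and $p$. By non-expansiveness, $j$ then attains the maximum in row $i$ at time $t+p$, whatever the value of $\bm{x}(t)$. This event has a fixed probability $c>0$. Lemma~\ref{conc}, along multiples of $p$, gives $s_{ij}\ge c\lfloor(N-1)/p\rfloor/2-2L$ w.h.p. Now apply the first two parts of Theorem~\ref{main}.
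\end{proof}

The $4\times4$ matrix used in the experiments of \cite[Section 3]{hook} is irreducible and has a finite diagonal entry, so the corollary applies to it at every noise level.

\subsection{Optimality}

The third part of Theorem~\ref{main} is optimal up to its logarithmic factor, even among estimators of unlimited cost.

\begin{theorem}
There is an absolute constant $c>0$ with the following property. Let $1\le k\le d/2$ and $N\ge k$. For every estimator $\tilde M$ there exist $\bm{x}(0)$ and $M$, with at most $k$ finite entries per row, such that with probability at least $1/2$
\[
\sum_{t=0}^{N-1}\|\tilde M\otimes\bm{x}(t)-M\otimes\bm{x}(t)\|_2^2\ge c\sigma^2kd .
\]
\end{theorem}
\begin{proof}
Take $\sigma=1$. Let the first $k$ rows of $M$ permute the first $k$ coordinates cyclically, with weights zero. For $i>k$ and $j\le k$ draw the $m_{ij}$ independently from $N(0,1)$. Set all other entries to $-\infty$ and let $\bm{x}(0)=[B,0,\dots,0]^\top$. At time $t$ the value $B$ is carried by a known coordinate $j(t)\le k$, and each $j\le k$ occurs $n_j\ge1$ times. With probability tending to one as $B\to\infty$, column $j(t)$ attains the maximum in all rows $i>k$ at all times $t<N$. It therefore suffices to prove the bound, with probability $2/3$, for the model in which
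\[
x(t+1)_i=m_{ij(t)}+x(t)_{j(t)}+\zeta(t)_i,\qquad i>k .
\]
In this model the $m_{ij}$ are, given the orbit, independent Gaussians with variances $1/(n_j+1)$. Let $m'_{ij}$ be the average of $(\tilde M\otimes\bm{x}(t))_i-x(t)_j$ over the times with $j(t)=j$. The error is at least $\sum_{i>k,\,j\le k}n_j(m'_{ij}-m_{ij})^2$. A Gaussian vector is at least as likely to lie in a ball about its mean as in any translate of that ball. So this sum stochastically dominates one half of a $\chi^2$ variable with $k(d-k)\ge kd/2$ degrees of freedom, which exceeds $ckd$ with probability at least $2/3$. Averaging over $M$ gives the result.
\end{proof}

\section{Discussion}

We have shown that the non-convexity of the max-plus residual does not prevent efficient identification. One orbit of any system \eqref{sys} determines its matrix, in polynomial time, with an overall accuracy that is within logarithmic factors of the minimax bound. For an arbitrary regression matrix the polynomial time error grows like $\sqrt{nk}$. The optimality of this last rate is conditional on planted clique conjectures. All of our other results are unconditional.

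Our algorithms assume that $\sigma$ is known, and the removal of spurious entries depends on it. We have not optimized the constants, the powers of $L$ or the running time, and we make no claim about performance on short orbits. In dense rows the bound for a single entry is a factor $\sqrt{k_i}$ larger than $\sigma/\sqrt{s_{ij}}$, apart from logarithms, although this factor is absent on average over the row.

Petri net models lead to noise inside the maximum, to control inputs and to unobserved states. Theorem~\ref{key} makes no assumption on how the rows are generated, so it already covers observed inputs chosen by feedback. Noise inside the maximum and unobserved states remain open.

\end{document}
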